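# Iterative Markovian Fitting on Trees Can Be Exponentially Slow in the Number of Marginals

Claude

*Autonomous unpublished manuscript*

## Abstract

Howard, Potaptchik and Deligiannidis extended Iterative Markovian Fitting (IMF) to tree-structured Schrödinger bridges. They proved convergence and observed that a few iterations suffice on barycentre problems. We show that no worst-case guarantee polynomial in the number of marginals is possible.

We take $k$ copies of a compactly supported measure $\mu$, with equal weights and a fixed noise variance $\tau$ on each edge, and let $k$ grow. On the line there is a sharp threshold at the sub-Gaussian variance proxy of $\mu$. Above it, the entropic barycentre collapses to a point. Below it, for every $\mu$, some warm starts leave the exact iteration with a constant Wasserstein error for $e^{ck}$ steps.

In any dimension, if $\tau$ lies between the largest covariance eigenvalue and the variance proxy, the standard independent initialisation stalls too, even when every edge is solved exactly. The exponent of this stall is explicit. It is sharp for one-dimensional double-well instances, which include log-concave densities. Iterative Proportional Fitting solves the same instances in polynomially many steps.

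## 1 Introduction

An entropic Wasserstein barycentre is the central marginal of a Schrödinger Bridge (SB) on a star. Noble et al. (2023) compute it by Iterative Proportional Fitting (IPF). Howard et al. (2025) use TreeIMF, a tree version of the IMF procedure of Shi et al. (2023) and Peluchetti (2023). Each iteration matches bridges separately on every edge, simulates the leaves, and redraws the centre around their average. Their convergence theorem gives no rate. Their barycentre experiments, with three to five marginals, converge within a few iterations.

It is natural to hope that a rate for IMF on one edge would carry over to the star with a moderate loss. We show that the loss can be exponential in the number $k$ of leaves. The cause is the step that joins the edges. An average of $k$ conditionally independent leaves fluctuates very little, so the centre needs a large deviation to move between modes. Solving the edges more accurately need not help.

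**Contributions.** Let all $k$ marginals equal a compactly supported $\mu$, and fix the noise variance $\tau$ per edge. Write $\tau_-$ for the largest eigenvalue of the covariance of $\mu$, and $\tau_+\ge\tau_-$ for its sub-Gaussian variance proxy. Table 1 summarises our results for large $k$.

*Table 1: Behaviour as $k\to\infty$ with $\mu$ and $\tau$ fixed.*

| Noise | Dimension | Result |
|---|---|---|
| $\tau>\tau_+$ | any | The barycentre collapses to the mean (Proposition 3.1). |
| $\tau<\tau_+$ | one | Some warm starts stall for $e^{ck}$ iterations (Theorem 3.2). |
| $\tau_-<\tau<\tau_+$ | any | The independent start stalls for $e^{(\Delta-o(1))k}$ iterations, even with exact edge solvers (Theorem 3.3). |
| $\tau_-<\tau<\tau_+$, double well | one | The exponent $\Delta$ is sharp (Theorem 3.4). |

IPF is polynomial in all these regimes (Proposition 3.5). Section 4 gives a log-concave example on an interval. It also gives an example in which the SB solution approximates the unregularised barycentre well while the iterates stay near a single point.

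## 2 Background

### 2.1 The Schrödinger bridge on a star

Let $\mu$ be a probability measure on $\mathbb R^d$, translated to have mean zero and supported in the closed ball $\mathbb B_R$. Consider a star with $k$ leaves, each with marginal $\mu$. The reference Brownian motion accumulates variance $\tau$ along each edge.

In the notation of Howard et al., the weights are $1/k$ and $\tau=k\sigma^2=k\varepsilon/2$. Fixing $\tau$ therefore fixes the regularisation of each two-marginal problem.

Write $\bar X=\frac1k\sum_iX_i$. The static SB $\Gamma^*$ is the coupling of $k$ copies of $\mu$ that minimises
$$F(\Gamma)=\mathrm{KL}(\Gamma\Vert\mu^{\otimes k})-\frac{k}{2\tau}\,\mathbb E_\Gamma|\bar X|^2 .$$
When $\mu$ has finite entropy, this is the TreeSB objective up to a constant.

The reciprocal process over a coupling $\Gamma$ draws $X\sim\Gamma$ and sets
$$Y=\bar X+\sqrt{\tau/k}\;G,\qquad G\sim\mathcal N(0,I).$$
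It then joins $Y$ to each $X_i$ by a Brownian bridge. We call the law of $Y$ the *centre law* of $\Gamma$. The entropic barycentre $\nu^*$ is the centre law of $\Gamma^*$. The KL divergence between two reciprocal processes equals that between their couplings.

### 2.2 TreeIMF and edge-local schemes

For a law $\pi$ of a pair $(Y,X)$, let $K^\pi(y,\cdot)$ be the terminal law of the Markovian projection of its bridge mixture, started at $y$. Appendix A.3 recalls the construction.

Let $\nu_n$ be the centre law of $\Gamma_n$, and let $\pi_{n,i}$ be the law of $(Y,X_i)$. One TreeIMF iteration is
$$\Gamma_{n+1}=\int\nu_n(dy)\bigotimes_{i=1}^kK^{\pi_{n,i}}(y,\cdot).\tag{1}$$

**Definition 2.1 (Edge-local scheme).** An edge-local scheme is an iteration of the form (1) in which each $\pi_{n,i}$ is an arbitrary coupling of $\nu_n$ and $\mu$.

This class contains TreeIMF with any number of additional IMF steps on each edge. An SB is its own Markovian projection, so the class also contains the scheme that solves every edge exactly. That scheme is the entropic counterpart of the fixed-point method of Álvarez-Esteban et al. (2016).

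### 2.3 Thresholds and wells

With $\Lambda_\mu(\theta)=\log\int e^{\theta\cdot x}\mu(dx)$, define
$$\tau_-=\lambda_{\max}(\operatorname{Cov}\mu),\qquad \tau_+=\sup_{\theta\ne0}\frac{2\Lambda_\mu(\theta)}{|\theta|^2},\qquad \Psi(y)=\frac{|y|^2}{2\tau}-\Lambda_\mu(y/\tau).$$
The origin is a critical point of $\Psi$, with $\Psi(0)=0$. It is a nondegenerate local minimum if $\tau>\tau_-$. It fails to be a global minimum if $\tau<\tau_+$.

**Definition 2.2 (Well).** A well of $\Psi$ with bottom $w$ and depth $D>0$ is the connected component of $\{\Psi<\Psi(w)+D\}$ containing $w$, provided that its closure contains no critical point other than $w$.

For $\tau_-<\tau<\tau_+$, let $\Delta$ be the supremum of the depths of wells with bottom $0$. It is positive by nondegeneracy. It is finite because a global minimiser is a second critical point.

## 3 Lower bounds for Iterative Markovian Fitting on the star

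Throughout, $\mu$ and $\tau$ are as in Section 2.1. Constants may depend on them but never on $k$. Proofs are in Appendix B.

### 3.1 A dichotomy on the line

We first determine when the barycentre is nontrivial.

**Proposition 3.1 (Collapse threshold).** *Let $d\ge1$.*

*(a) If $\tau>\tau_+$, then $\int|y|^2d\nu^*\le C/k$ and $\mathrm{KL}(\mu^{\otimes k}\Vert\Gamma^*)\le-\frac d2\log(1-\tau_+/\tau)$.*

*(b) If $\tau<\tau_+$, there are $c,C>0$ with $\int|y|^2d\nu^*\ge c$ and $\mathrm{KL}(\mu^{\otimes k}\Vert\Gamma^*)\ge ck-C$.*

In case (a), the independent coupling is already within bounded divergence of the solution. On the line, every instance of case (b) is exponentially slow.

**Theorem 3.2 (Slow convergence below the threshold).** *Let $d=1$ and $\tau<\tau_+$. For every $\delta>0$ there is $c>0$ with the following property. For all large $k$, there is a coupling $\Gamma_0$ with $\mathrm{KL}(\Gamma_0\Vert\Gamma^*)\le\delta k$ whose TreeIMF iterates satisfy*
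$$W_1(\nu_n,\nu^*)\ge c\quad\text{and}\quad \mathrm{KL}(\Gamma_n\Vert\Gamma^*)\ge c\qquad\text{for all }n\le e^{ck}.$$

The theorem applies whenever $\tau<\operatorname{Var}\mu$, so it covers uniform marginals and arbitrarily small fixed edge noise.

It also constrains linear rates. Suppose that
$$\mathrm{KL}(\Gamma_n\Vert\Gamma^*)\le C_k(1-\alpha_k)^n\,\mathrm{KL}(\Gamma_0\Vert\Gamma^*)$$
holds for all initial couplings, with $C_k=e^{o(k)}$. Then $\alpha_k\le e^{-ck/2}$ for large $k$.

### 3.2 The independent initialisation

The next result needs no specially chosen start.

**Theorem 3.3 (The independent coupling is metastable).** *Let $d\ge1$, $\tau_-<\tau<\tau_+$ and $0<\gamma<\Delta$. There are $c,C,k_0>0$ with the following property. For $k\ge k_0$, every edge-local scheme started from $\Gamma_0=\mu^{\otimes k}$ satisfies, for all $n\le e^{k(\Delta-\gamma)}$,*
$$\int|y|^2d\nu_n\le\frac Ck,\qquad W_2(\nu_n,\nu^*)\ge c,\qquad \mathrm{KL}(\Gamma_n\Vert\Gamma^*)\ge\mathrm{KL}(\Gamma_0\Vert\Gamma^*)-C .$$

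The initial error is of order $k$, and exponentially many iterations remove only a bounded amount of it.

Let $T_k(\delta)=\inf\{n:\int|y|^2d\nu_n>\delta\}$ be the time at which the centre law spreads out.

**Theorem 3.4 (Sharpness of the exponent).** *Let $d=1$ and $\tau_-<\tau<\tau_+$, and suppose that $\Psi$ has exactly three critical points. Then $\Delta$ is the value of $\Psi$ at its local maximum. For every $\gamma>0$ there is $\delta_0>0$ such that, for each $\delta\in(0,\delta_0)$ and all large $k$, every edge-local scheme started from $\mu^{\otimes k}$ satisfies*
$$e^{k(\Delta-\gamma)}\le T_k(\delta)\le e^{k(\Delta+\gamma)}.$$

**The mechanism.** If the edge kernels were fixed exponential tilts of $\mu$, the centre would follow a Gibbs sampler with invariant density proportional to $e^{-k\Psi}$. In fact the kernels are refitted at every iteration. They must be controlled at the rim of a well, where the current law has almost no mass.

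Lemma B.1 provides this control, by turning weak convergence of edge couplings into locally uniform convergence of their Markovian projections. Lemma B.3 shows that the barrier survives such perturbations for an exponential time.

### 3.3 Comparison to Iterative Proportional Fitting

A sweep of IPF reweights the $k$ coordinates in turn, each time making one marginal equal to $\mu$. The following bound is of a standard type (Altschuler et al., 2017; Lin et al., 2022). We include it to make the separation explicit.

**Proposition 3.5 (IPF is polynomial).** *Start IPF from the probability measure proportional to $e^{k|\bar x|^2/(2\tau)}\mu^{\otimes k}(dx)$. After $N\ge1$ sweeps, its iterate $\widetilde\Gamma_N$ satisfies*
$$\mathrm{KL}(\Gamma^*\Vert\widetilde\Gamma_N)\le6\,(R^2/\tau)^{3/2}\,k^2/\sqrt N .$$

By Pinsker's inequality, IPF recovers $\nu^*$ to any fixed accuracy in total variation in polynomially many steps.

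## 4 Examples

**Log-concave marginals on an interval.** On the line, a nonzero third central moment implies $\tau_-<\tau_+$, by Taylor expansion of $\Lambda_\mu$.

For an explicit case, take the density proportional to $e^{-hx}$ on $[-1,1]$, with $h>0$, and centre it. With $\ell(x)=\log(\sinh x/x)$,
$$\Lambda_\mu(\theta)=\ell(\theta-h)-\ell(h)+\theta\ell'(h).$$
Hence $\tau_-=\ell''(h)$, and taking $\theta=2h$ gives $\tau_+\ge\ell'(h)/h$.

The classical inequality $\cosh x<(\sinh x/x)^3$ says that $\ell'''<0$ on $(0,\infty)$. It follows that $\ell''(h)<\ell'(h)/h$. It also follows that $\Psi'''$ has only one zero, so $\Psi$ has at most three critical points. It has exactly three when $\tau_-<\tau<\tau_+$.

Theorems 3.3 and 3.4 therefore apply for $\ell''(h)<\tau<\ell'(h)/h$. For $h=4$, this range contains $[0.062,\,0.187]$.

**A nearly unregularised barycentre.** Fix $q\ge11$. Let $\mu$ be the law of $e_J+U$ in $\mathbb R^q$, after centring. Here $e_J$ is a uniformly chosen basis vector, and $U$ is independent and uniform on $\mathbb B_{1/q}$. Take $\tau=2/q$.

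We have $\tau_-\le q^{-1}+q^{-2}<\tau$. At $\theta=(e_1-\mathbb Ee_J)/\tau$,
$$\Lambda_\mu(\theta)-\tau|\theta|^2/2\ge(q-1)/4-\log q>0,$$
so $\tau<\tau_+$.

The unregularised barycentre is $\mu$ itself. Up to a constant, $F$ equals $\mathrm{KL}(\Gamma\Vert\mu^{\otimes k})+\frac1{2\tau}\mathbb E\sum_i|X_i-\bar X|^2$. Compare $\Gamma^*$ with the coupling that uses one common $J$ and independent copies of $U$. Its KL term is at most $k\log q$, which gives
$$W_2^2(\nu^*,\mu)\le q^{-2}+4q^{-1}\log q+2/k .$$
By contrast, Theorem 3.3 gives $W_2^2(\nu_n,\mu)\ge1-1/q-o(1)$ for exponentially many iterations from the independent start. The stall can thus occur when the entropic bias is arbitrarily small.

## 5 Discussion

**Related work.** For two marginals, Gentiloni Silveri et al. (2025) prove exponential convergence of IMF under strong or weak log-concavity and a sufficiently long time horizon. Sokolov and Korotin (2025) prove it on finite state spaces. Neither treats trees.

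Unregularised iterations can have suboptimal fixed points. This is known for barycentres (Álvarez-Esteban et al., 2016) and for rectified flow (Hertrich et al., 2025). Chen et al. (2025) observe numerically that regularisation helps a barycentre iteration escape such a point. Our instances have fixed positive edge noise and can be taken on the line, where the unregularised barycentre iteration is exact in one step.

Collapse of entropic barycentres is known for Gaussians (Janati et al., 2020; see also Chizat, 2023). Our use of analyticity to obtain finitely many modes follows Rose (1994).

Slow mixing at mean-field first-order transitions is classical (Gore and Jerrum, 1999; Gheissari et al., 2017), and our barrier estimates follow the approach of Freidlin and Wentzell (2012). Frozen phase fractions under a mean constraint appear in Herrmann et al. (2012). Those works concern explicitly given dynamics, whereas here the kernels come from repeated Markovian projections.

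**Limitations.** The lower bounds are asymptotic in $k$, and we do not estimate how large $k$ must be. They do not conflict with convergence at fixed $k$, or with the experiments of Howard et al. Theorem 3.2 is one-dimensional, and we do not determine what the independent start does when $\tau\le\tau_-$. Theorem 3.4 identifies the time to leave the initial plateau. Full convergence may take longer.

**Conclusion and future work.** In the worst case, replacing IPF by IMF on a star turns a polynomial iteration count into an exponential one. Exact edge solvers do not repair this. It would be useful to know whether occasional steps that reweight the centre law restore a polynomial bound.

# Appendix

Appendix A fixes notation and recalls the standard facts we use. Appendix B contains the proofs.

## A Background

### A.1 Notation

Dividing all points by $\sqrt\tau$ leaves $\Delta$ unchanged, so we take $\tau=1$. For a probability measure $\rho$ on $\mathbb B_R$, put
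$$\Lambda_\rho(y)=\log\int e^{y\cdot x}\rho(dx),\qquad \rho_y(dx)=e^{y\cdot x-\Lambda_\rho(y)}\rho(dx),\qquad \Psi_\rho(y)=\tfrac12|y|^2-\Lambda_\rho(y).$$
We write $\nu\otimes\rho_\bullet$ for the law $\nu(dy)\rho_y(dx)$.

A kernel $K$ into $\mathbb B_R$ is *$(\eta,L)$-close to $\rho$* if $W_1(K(y,\cdot),\rho_y)\le\eta$ for all $|y|\le L$. Its *mean map* is $y\mapsto\int x\,K(y,dx)$.

By (1), the centre laws $\nu_n$ are the marginals of the Markov chain
$$Y_{n+1}=\frac1k\sum_{i=1}^kX_i+\frac G{\sqrt k},\qquad X_i\sim K_{n,i}(Y_n,\cdot)\text{ independently},\tag{2}$$
where $K_{n,i}=K^{\pi_{n,i}}$ and $G$ is a fresh standard Gaussian vector.

### A.2 The solution

For a bounded cost, the entropic multi-marginal minimiser is unique and has bounded potentials (Carlier and Laborde, 2020; Di Marino and Gerolin, 2020). Averaging the potentials over permutations gives
$$\Gamma^*(dx)=\exp\Big(\tfrac k2|\bar x|^2+\sum_if(x_i)\Big)\mu^{\otimes k}(dx).$$

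Changing one coordinate within $\mathbb B_R$ changes $\frac k2|\bar x|^2$ by at most $2R^2$. The marginal equation therefore gives $\operatorname{osc}f\le2R^2$. The product form also gives, for every coupling $\Gamma$,
$$\mathrm{KL}(\Gamma\Vert\Gamma^*)=F(\Gamma)-F(\Gamma^*).\tag{3}$$

Let $\rho^k$ be the probability measure proportional to $e^f\mu$, so that $\mu\le e^{2R^2}\rho^k$. Completing the square shows that the joint law of $(Y,X)$ under the solution is
$$\nu^*(dy)\prod_i\rho^k_y(dx_i),\qquad \nu^*(dy)\propto e^{-k\Psi_{\rho^k}(y)}dy.\tag{4}$$

### A.3 The Markovian projection

Let $(Y,X)\sim\pi$, with $\mathbb E|Y|<\infty$ and $|X|\le R$. We use the parametrisation familiar from stochastic localisation (El Alaoui and Montanari, 2022). For an independent Brownian motion $B$, set
$$Z_t=Y+tX+B_t,\qquad t\ge0.$$
Then $Z_t/(1+t)$ is the Brownian bridge from $Y$ to $X$ at time $t/(1+t)$. In these coordinates the Markovian projection is
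$$dZ_t=b^\pi(t,Z_t)\,dt+dB_t,\qquad b^\pi(t,z)=\frac{\int x\,\varphi_t(z-y-tx)\,d\pi}{\int\varphi_t(z-y-tx)\,d\pi},\tag{5}$$
where $\varphi_t$ is the $\mathcal N(0,tI)$ density.

Since $|b^\pi|\le R$, Girsanov's theorem gives a unique weak solution from every point. Its laws at positive times are equivalent to Lebesgue measure. Started from the law of $Y$, it has the same time marginals as $Y+tX+B_t$, by the mimicking theorem (Brunick and Shreve, 2013).

For that initial law, we have
$$d(Z_t/t)=t^{-1}(b^\pi-Z_t/t)\,dt+t^{-1}dB_t,\qquad \mathbb E|b^\pi(t,Z_t)-Z_t/t|\le\mathbb E|Y|/t+\sqrt{d/t}.$$
Hence $\xi=\lim_{t\to\infty}Z_t/t$ exists, lies in $\mathbb B_R$, and satisfies
$$\mathbb E|\xi-Z_t/t|\le\mathbb E|Y|/t+3\sqrt{d/t}.\tag{6}$$
By equivalence of the time-one laws, the limit exists almost surely from every starting point $y$. Its law is $K^\pi(y,\cdot)$.

We will use the identity
$$\varphi_t(z-y-tx)\,\rho_y(dx)=e^{\,y\cdot z/t-|y|^2/(2t)-\Lambda_\rho(y)}\;\varphi_t(z-tx)\,\rho(dx).\tag{7}$$
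It shows that for $\pi=\nu\otimes\rho_\bullet$, the drift is a function $b^\rho$ that does not depend on $\nu$. In this case $\mathbb E[X\mid Y,Z_{[0,t]}]=b^\rho(t,Z_t)$. So the mixture itself solves (5), and $K^\pi(y,\cdot)=\rho_y$.

## B Proofs

### B.1 The collapse threshold

*Proof of Proposition 3.1.* (a) For $\lambda\ge1$ with $\lambda\tau_+<1$,
$$\int e^{\lambda k|\bar x|^2/2}d\mu^{\otimes k}=\mathbb E\,e^{k\Lambda_\mu(\sqrt{\lambda/k}\,G)}\le(1-\lambda\tau_+)^{-d/2}.$$
The entropy variational inequality then gives
$$F(\Gamma^*)\ge\tfrac12(\lambda-1)k\,\mathbb E_{\Gamma^*}|\bar X|^2+\tfrac d2\log(1-\lambda\tau_+).$$
Also $F(\Gamma^*)\le F(\mu^{\otimes k})=-\frac12\operatorname{tr}\operatorname{Cov}\mu\le0$. Taking $\lambda>1$ proves the moment bound. Taking $\lambda=1$ and using (3) proves the KL bound.

(b) Choose $\theta$ with $\Lambda_\mu(\theta)>|\theta|^2/2$, and let $m$ be the mean of $\mu_\theta$. Then
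$$\mathrm{KL}(\mu_\theta\Vert\mu)=\theta\cdot m-\Lambda_\mu(\theta)<|m|^2/2.$$
For small $p>0$, the measure $\mu'=(\mu-p\mu_\theta)/(1-p)$ is a probability measure with $\mathrm{KL}(\mu'\Vert\mu)=O(p^2)$. By convexity, the coupling $\Gamma=p\mu_\theta^{\otimes k}+(1-p)\mu'^{\otimes k}$ satisfies
$$F(\Gamma)\le k\big[p\,\mathrm{KL}(\mu_\theta\Vert\mu)+O(p^2)-p|m|^2/2\big].$$
Fixing $p$ small gives $F(\Gamma^*)\le-ck$. Both claims follow from (3) and $F(\Gamma^*)\ge-\frac k2\mathbb E_{\Gamma^*}|\bar X|^2$. ∎

### B.2 Properties of the Markovian projection

**Lemma B.1 (Continuity).** *Let $\rho$ be a probability measure on $\mathbb B_R$, and let $\nu$ be a compactly supported probability measure. Let $\pi_j$ be laws on $\mathbb R^d\times\mathbb B_R$, with uniformly bounded first moments, that converge weakly to $\nu\otimes\rho_\bullet$. For all $\eta,L>0$, the kernel $K^{\pi_j}$ is eventually $(\eta,L)$-close to $\rho$. Its mean map converges to $\nabla\Lambda_\rho$ in $C^1(\mathbb B_L)$.*

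*Proof.* Enlarge $L$ so that $\operatorname{supp}\nu\subset\mathbb B_L$. For the first claim, it suffices to show that $K^{\pi_j}(y_j,\cdot)\to\rho_y$ weakly whenever $y_j\to y$ in $\mathbb B_L$. Write $b_j=b^{\pi_j}$, and let $q_{y,t}$ be the density of $y+tX+B_t$ with $X\sim\rho_y$. Fix $t\ge1$.

*Up to time $t$.* By (5), $b_j\to b^\rho$ pointwise at positive times. Start both diffusions at $y_j$. On $[0,t]$, the divergence of the $b^\rho$-diffusion from the $b_j$-diffusion is
$$\frac12\int_0^t\!\!\int|b_j-b^\rho|^2(s,z)\,q_{y_j,s}(z)\,dz\,ds .$$
This tends to zero, because the drifts are bounded and $q_{y_j,\cdot}\to q_{y,\cdot}$ in $L^1([0,t]\times\mathbb R^d)$. So the law of $Z_t$ for the $b_j$-diffusion from $y_j$ converges to $q_{y,t}$ in total variation.

*After time $t$.* For the $b_j$-diffusion, let
$$\chi_j(z)=\mathbb E\big[\,|\xi-z/t|\wedge1\bigm|Z_t=z\big].$$
Let $p_j$ be the time-$t$ density of the mixture over $\pi_j$. It converges pointwise, hence in $L^1$, to $p=\int q_{y',t}\,\nu(dy')$. By (6),
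$$\limsup_j\int\chi_j\,p\le Ct^{-1/2}.$$

Identity (7) gives $q_{y,t}(z)\le Ce^{2L|z|/t}q_{y',t}(z)$ for $y,y'\in\mathbb B_L$. Thus $q_{y,t}/p\le Ce^{2L|z|/t}$, and so $\int q_{y,t}^2/p\le C$ uniformly in $t\ge1$. By Cauchy–Schwarz,
$$\limsup_j\int\chi_j\,q_{y,t}\le Ct^{-1/4}.$$

Together, the two steps show that $K^{\pi_j}(y_j,\cdot)$ is asymptotically within $Ct^{-1/4}$, in the bounded-Lipschitz metric, of the law of $(y+tX+B_t)/t$. That law tends to $\rho_y$ as $t\to\infty$. This proves the first claim.

*Derivatives.* The mean map is $u(0,\cdot)$, where $u(s,z)=\mathbb E[\xi\mid Z_s=z]$ and $|u|\le R$. With $H$ the heat semigroup, Duhamel's formula reads
$$u(s)=H_{1-s}u(1)+\int_s^1H_{r-s}\big(b_j(r)\cdot\nabla u(r)\big)\,dr,\qquad 0\le s<1.$$
Use the standard bounds
$$\|\nabla H_rg\|_\infty\le Cr^{-1/2}\|g\|_\infty,\qquad [\nabla H_rg]_{C^{1/2}}\le Cr^{-3/4}\|g\|_\infty.$$
The first, with the singular Gronwall inequality, gives $\|\nabla u(s)\|_\infty\le C(1-s)^{-1/2}$. The second then gives $[\nabla u(0)]_{C^{1/2}}\le C$. These constants depend only on $d$ and $R$.

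The mean maps converge locally uniformly to $\nabla\Lambda_\rho$ by the first claim. Arzelà–Ascoli upgrades this to convergence in $C^1(\mathbb B_L)$. ∎

Taking $\nu=\delta_0$ and $\rho=\mu$ gives the following consequence.

> **(∗)** For all $\eta,L>0$ there is $\delta>0$ such that, whenever $\pi$ has second marginal $\mu$ and $\mathbb E_\pi|Y|^2\le\delta$, the kernel $K^\pi$ is $(\eta,L)$-close to $\mu$, and its mean map is within $\eta$ of $\nabla\Lambda_\mu$ in $C^1(\mathbb B_L)$.

The next lemma is a form of the KL monotonicity of Shi et al. (2023) and Howard et al. (2025).

**Lemma B.2 (Monotonicity).** *Let $\Gamma$ have centre law $\nu$ and edge laws $\pi_i$, and let $\Gamma'$ be its TreeIMF successor. Then*
$$\mathrm{KL}(\Gamma'\Vert\Gamma^*)\le\mathrm{KL}(\nu\Vert\nu^*)+\sum_i\mathrm{KL}(\pi_i\Vert\nu\otimes\rho^k_\bullet)\le\mathrm{KL}(\Gamma\Vert\Gamma^*).$$

*Proof.* The right-hand side equals the divergence between the joint laws of $(Y,X)$. The second inequality follows from (4), the chain rule, and superadditivity of KL against a product measure.

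For the first, fix an edge. In its own filtration, the mixture over $\pi_i$ has drift $\beta_t=\mathbb E[X\mid Y,Z_{[0,t]}]$. Data processing, Girsanov's theorem and Jensen's inequality give
$$\mathrm{KL}(\pi_i\Vert\nu\otimes\rho^k_\bullet)\ge\frac12\int_0^\infty\mathbb E|\beta_t-b^{\rho^k}(t,Z_t)|^2dt\ge\frac12\int_0^\infty\mathbb E|b^{\pi_i}-b^{\rho^k}|^2(t,Z_t)\,dt .$$
The time marginals are preserved, so the last expression is the divergence of the Markovian projection from the $b^{\rho^k}$-diffusion started from $\nu$. It is therefore at least $\int\mathrm{KL}(K^{\pi_i}(y,\cdot)\Vert\rho^k_y)\,\nu(dy)$. Sum over the edges, add $\mathrm{KL}(\nu\Vert\nu^*)$, and apply data processing to (1) and (4). ∎

### B.3 Trapping in a well

Fix a probability measure $\rho$ on $\mathbb B_R$, and write $\Lambda=\Lambda_\rho$ and $\Psi=\Psi_\rho$. Define the one-step cost
$$J(y,u)=\sup_\theta\big\{\theta\cdot u-\tfrac12|\theta|^2-\Lambda(y+\theta)+\Lambda(y)\big\}.$$
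It is continuous and nonnegative, and it vanishes exactly when $u=\nabla\Lambda(y)$. The maximiser satisfies $\theta+\nabla\Lambda(y+\theta)=u$, so $|\theta|\le|u|+R$.

Substituting $v=y+\theta$ gives
$$\Psi(y)+J(y,u)=\sup_v\{\Psi(v)+(v-y)\cdot(u-v)\}.$$
The right-hand side is symmetric in $y$ and $u$. Restricting $v$ to the segment $[y,u]$, we obtain
$$\Psi(y)+J(y,u)=\Psi(u)+J(u,y)\ge\max_{[y,u]}\Psi.\tag{8}$$

**Lemma B.3 (Trapping).** *Suppose that $\Psi$ has a well with bottom $w$ and depth $D$. For all $\gamma,r>0$ there are $\eta,L,r_0,k_0>0$ with the following property. If $k\ge k_0$, $|Y_0-w|\le r_0$, and all kernels in the first $n$ steps of (2) are $(\eta,L)$-close to $\rho$, then*
$$\mathbb P(|Y_n-w|>r)\le1/k+ne^{-k(D-\gamma)}.$$

*Proof.* Call the well $A$, and subtract a constant so that $\Psi(w)=0$. The set $A$ is bounded, and $\Psi=D$ on its boundary. Any minimiser over $\bar A$ is a critical point, so $\Psi>0$ on $\bar A\setminus\{w\}$.

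Choose $L>R+\sqrt{2D}$ with $\bar A\subset\mathbb B_L$. For large $k$, any step lands outside $\mathbb B_L$ with probability at most $e^{-kD}$.

*The transition density.* One step has density
$$p(y,u)=(k/2\pi)^{d/2}\,\mathbb E\,e^{-k|u-\bar X|^2/2}.$$
Apply $-\frac12|u-\bar X|^2\le-\theta\cdot(u-\bar X)+\frac12|\theta|^2$, with $\theta$ the maximiser in $J(y,u)$. By closeness, each $\log\int e^{\theta\cdot x}K_{n,i}(y,dx)$ is within $C_L\eta$ of $\Lambda(y+\theta)-\Lambda(y)$. Therefore
$$p(y,u)\le k^{d/2}e^{-k(J(y,u)-C_L\eta)},\qquad y,u\in\mathbb B_L.\tag{9}$$

*Choice of constants.* Take $a\in(0,1)$ with $aD>D-\gamma/2$. Let $h_r>0$ be a lower bound for $\Psi$ on $\{y\in\bar A:|y-w|\ge r\}$. Take $h>0$ with $10h<\gamma$ and $4h<ah_r$. Put $U=A\cap\{\Psi<h\}$, and choose $r_0$ so that $U$ contains the closed $r_0$-ball around $w$.

By (8),
$$J(y,u)-a(\Psi(u)-\Psi(y))=(1-a)J(y,u)+aJ(u,y)\ge0.\tag{10}$$
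If this vanishes, then $u=\nabla\Lambda(y)$ and $y=\nabla\Lambda(u)$. Monotonicity of $\nabla\Lambda$ then forces $u=y$, which is a critical point. By compactness, (10) is at least $3\kappa$ on $(\bar A\setminus U)\times\bar A$, for some $\kappa\in(0,h]$.

Choose $\eta\le\kappa/C_L$. Take $k$ large enough that $k^{d/2}\operatorname{Leb}(\mathbb B_L)\le e^{k\kappa}$ and $e^{-k\kappa}\le\frac12$.

*A Lyapunov function.* Let $V=e^{ka\Psi}\mathbf 1_A$. By (9) and (10), the expected value of $V$ after one step from $y$ is at most $V(y)/2$ for $y\in A\setminus U$. It is at most $e^{3kh}$ for $y\in U$. With $S$ the exit time from $A$, induction gives
$$\mathbb E[V(Y_j);\,S>j]\le2e^{3kh},\qquad j\le n.\tag{11}$$
By Markov's inequality, $\mathbb P(|Y_n-w|>r,\ S>n)\le2e^{-kh}\le1/k$ for large $k$.

*Exits.* If $y\in A$ and $u\notin A$, the segment $[y,u]$ meets $\partial A$. So (8) gives
$$J(y,u)\ge D-\Psi(y)\ge a(D-\Psi(y)).$$
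By (9), the probability of leaving $A$ from $y$ is at most
$$e^{2kh-kaD}V(y)+e^{-kD}\le2e^{2kh-kaD}V(y).$$
Now (11) gives $\mathbb P(S=j+1)\le4e^{5kh-kaD}\le e^{-k(D-\gamma)}$ for large $k$. Sum over $j<n$. ∎

### B.4 The dichotomy on the line

*Proof of Theorem 3.2.* It suffices to show that every sequence $k\to\infty$ has a subsequence along which the conclusion holds for some fixed $c>0$.

*Step 1: the solution has several modes.* Pass to a subsequence along which $\rho^k\to\rho$ and $\nu^*\to\nu^\infty$ weakly. Then $\Psi_{\rho^k}\to\Psi_\rho$ locally uniformly, and $\Psi_{\rho^k}(y)\ge y^2/2-R|y|$.

The function $\Psi_\rho$ is real analytic, and its critical points lie in $[-R,R]$. So it has finitely many of them. Let $M$ be its set of global minimisers. By (4), the $\nu^*$-mass outside any neighbourhood of $M$ is exponentially small in $k$.

Thus $\nu^\infty$ is supported on $M$. It has mean zero and, by Proposition 3.1(b), positive variance. Hence it charges at least two points.

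We can therefore choose $r>0$ and a Lipschitz function $\psi:\mathbb R\to[0,1]$ with two properties. On the closed $r$-neighbourhood of each point of $M$, it is identically $0$ or identically $1$. Its integral $p=\int\psi\,d\nu^\infty$ lies in $(0,1)$.

Each point of $M$ is the bottom of a well of $\Psi_\rho$, and we may take a common depth $D>0$. Apply Lemma B.3 to these wells with $\gamma=D/2$. This gives common constants $\eta$, $L$ and $r_0\le r$.

*Step 2: small divergence controls the kernels.* We claim that there is $\delta_1>0$ with the following property. For large $k$ in the subsequence, every exchangeable coupling with $\mathrm{KL}(\Gamma\Vert\Gamma^*)\le\delta_1k$ has an edge kernel that is $(\eta,L)$-close to $\rho$.

Otherwise there are counterexamples with $k\to\infty$ and divergence $o(k)$. Let $\nu$ and $\pi$ denote their centre and edge laws. Lemma B.2 and exchangeability give
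$$\mathrm{KL}(\nu\Vert\nu^*)=o(k),\qquad \mathrm{KL}(\pi\Vert\nu\otimes\rho^k_\bullet)=o(1).$$
For any event $E$,
$$\nu(E)\le\frac{\mathrm{KL}(\nu\Vert\nu^*)+\log2}{\log(1/\nu^*(E))}.$$
So the centre laws concentrate on $M$, and along a further subsequence they converge to a law $\nu'$ on $M$. By Pinsker's inequality, $\pi\to\nu'\otimes\rho_\bullet$ weakly. This contradicts Lemma B.1.

*Step 3: a start with the wrong weights.* For $a\in(0,\frac12)$, define
$$\nu^-=\Big(1+a\big(\psi-\textstyle\int\psi\,d\nu^*\big)\Big)\nu^*,\qquad \lambda=\frac1a\Big(\mu-(1-a)\int\rho^k_y\,\nu^-(dy)\Big).$$
By (4), $\int\rho^k_y\,\nu^*(dy)=\mu$. So $\int\rho^k_y\,\nu^-(dy)$ lies between $(1-a)\mu$ and $(1+a)\mu$. It follows that $\lambda$ is a probability measure with $\lambda\le2\mu$. Put
$$K^-(y,\cdot)=(1-a)\rho^k_y+a\lambda,\qquad \Gamma_0=\int K^-(y,\cdot)^{\otimes k}\,\nu^-(dy).$$
Then $\Gamma_0$ is an exchangeable coupling of $k$ copies of $\mu$.

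We have $\lambda\le2e^{2R^2+2R|y|}\rho^k_y$. Data processing and convexity therefore give
$$\mathrm{KL}(\Gamma_0\Vert\Gamma^*)\le a+ka\int(\log2+2R^2+2R|y|)\,\nu^-(dy)\le Cak .$$
Fix $a$ with $Ca\le\min(\delta,\delta_1)$ and $2Ra<\eta$. For large $k$, the kernel $K^-$ is $(\eta,L)$-close to $\rho$.

*Step 4: the weights stay wrong.* All TreeIMF iterates are exchangeable. By Lemma B.2, their divergence from $\Gamma^*$ is at most $\delta_1k$. By Step 2, every kernel they use is $(\eta,L)$-close to $\rho$.

Extend the chain (2) to time $-1$ by drawing $Y_{-1}\sim\nu^-$ and using $K^-$ for the first step. With probability $1-o(1)$, the point $Y_{-1}$ lies within $r_0$ of $M$. Lemma B.3 then gives $\mathbb P(\psi(Y_n)\ne\psi(Y_{-1}))=o(1)$, uniformly for $n\le e^{kD/4}$. For these $n$,
$$\int\psi\,d\nu_n-\int\psi\,d\nu^*=a\operatorname{Var}_{\nu^*}(\psi)+o(1)=ap(1-p)+o(1).$$
Since $\psi$ is Lipschitz, this bounds $W_1(\nu_n,\nu^*)$ from below. Since $\psi$ is bounded, Pinsker's inequality and data processing bound $\mathrm{KL}(\Gamma_n\Vert\Gamma^*)$ from below. ∎

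### B.5 The independent initialisation

*Proof of Theorem 3.3.* Since $\tau_-<1$, there are $r>0$ and $\lambda<1$ with $\sup_{\mathbb B_r}\|\nabla^2\Lambda_\mu\|<\lambda$. Take a well with bottom $0$ and depth $D>\Delta-\gamma/3$. Apply Lemma B.3 with $\rho=\mu$ and parameters $\gamma/3$ and $r$, obtaining $\eta$, $L$ and $r_0$.

By (∗), there is $\delta>0$ such that $\mathbb E|Y_n|^2\le\delta$ has two consequences. All kernels $K_{n,i}$ are $(\eta,L)$-close to $\mu$, and their mean maps are $\lambda$-Lipschitz on $\mathbb B_r$.

Put $v_n=\mathbb E|Y_n|^2$. Every $\Gamma_n$ has marginals $\mu$, so $\mathbb EY_n=0$. Initially $v_0\le(R^2+d)/k$.

Suppose that $v_0,\dots,v_n\le\delta$ and $n\le e^{k(\Delta-\gamma)}$. Lemma B.3 and Chebyshev's inequality give
$$\mathbb P(|Y_n|>r)\le v_0/r_0^2+1/k+e^{-k\gamma/3}\le C/k .$$
Let $m$ be the average of the $k$ mean maps at step $n$, and let $Y_n'$ be an independent copy of $Y_n$. The law of total variance yields
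$$\begin{aligned}v_{n+1}&\le\tfrac12\mathbb E|m(Y_n)-m(Y_n')|^2+\frac{R^2+d}k\\&\le\lambda^2v_n+4R^2\,\mathbb P(|Y_n|>r)+\frac{R^2+d}k\\&\le\lambda^2v_n+\frac{C'}k .\end{aligned}$$
Here $C'\ge R^2+d$ does not depend on $n$, $k$ or the scheme. Induction gives $v_n\le C'/((1-\lambda^2)k)$ throughout the stated range, provided $k$ is large enough that this bound is below $\delta$.

The $W_2$ bound now follows from Proposition 3.1(b) and the triangle inequality through $\delta_0$. Finally, $F(\Gamma_n)\ge-kv_n/2\ge-C$ and $F(\Gamma_0)\le0$. So (3) gives the KL bound. ∎

*Proof of Theorem 3.4.* The lower bound follows from Theorem 3.3.

After a reflection, the critical points are $0<s<z$. Here $s$ is a local maximum and $\Psi(z)<0$. Hence $\Delta=\Psi(s)$. We may assume that $\gamma<|\Psi(z)|$. Write $\Lambda=\Lambda_\mu$.

*A path over the barrier.* The map $\Lambda'$ is increasing. Its orbits from $(0,s)$ decrease to $0$, and its orbits from $(s,z)$ increase to $z$. A forward step along an orbit has zero cost. By (8), a reversed step costs
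$$J(\Lambda'(y),y)=\Psi(y)-\Psi(\Lambda'(y)).$$

Follow a reversed orbit from near $0$ to just below $s$, and then a forward orbit from just above $s$ to near $z$. The three connecting jumps can be made arbitrarily cheap, since $J$ is continuous and $J(y,y)=0$ at critical points. We obtain points $0=u_0,\dots,u_m=z$ with
$$\sum_{l<m}J(u_l,u_{l+1})\le\Delta+\gamma/4 .$$

*Following the path.* Fix $y,u$ and $r',\gamma'>0$. We claim that, for all $y'$ sufficiently near $y$, all kernels sufficiently close to $\mu$, and large $k$, one step $Y'$ from $y'$ satisfies
$$\mathbb P(|Y'-u|<r')\ge e^{-k(J(y,u)+\gamma')}.\tag{12}$$

Let $\theta$ be the maximiser in $J(y,u)$, and shrink $r'$ so that $|\theta|r'<\gamma'/2$. Tilt the law of $(X,G)$ by $e^{k\theta Y'}$. The variables remain independent, so $Y'$ has variance at most $(R^2+1)/k$. Its mean is arbitrarily close to $\Lambda'(y+\theta)+\theta=u$. The event in (12) thus has tilted probability at least $\frac12$.

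The logarithm of the normalising constant, divided by $k$, is arbitrarily close to $\Lambda(y+\theta)-\Lambda(y)+\theta^2/2$. Undoing the tilt proves (12).

The point $z$ is the bottom of a well of depth greater than $\Delta+\gamma$. Put $N=\lfloor e^{k(\Delta+\gamma)}\rfloor$. Lemma B.3 gives a radius $r_z$ with the following property, for kernels sufficiently close to $\mu$. A chain started within $r_z$ of $z$ is within $z/2$ of $z$ after any given number $n\le N$ of steps, with probability $1-o(1)$.

Apply (12) along the path, choosing the radii backwards from $r_z$. We obtain $r_1>0$ such that, from any point of $[-r_1,r_1]$, the chain is within $r_z$ of $z$ after $m$ steps with probability at least $p=e^{-k(\Delta+\gamma/2)}$.

*Conclusion.* Choose $\delta_0\le\min(r_1^2/4,\,z^2/12)$ small enough that (∗) supplies all the closeness required above. Suppose that $\delta<\delta_0$ and $\mathbb EY_n^2\le\delta$ for all $n\le N$.

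Let $S$ be the first multiple of $m$ at which $|Y_S-z|\le r_z$. If $\mathbb P(S>N)\ge\frac12$, then whenever $(l+1)m\le N$,
$$\mathbb P(S=(l+1)m)\ge p\,\big(\mathbb P(S>lm)-\delta/r_1^2\big)\ge p/4 .$$
For large $k$, these probabilities sum to more than one, which is impossible.

So $\mathbb P(S\le N)>\frac12$. The Markov property at $S$ then gives $\mathbb P(|Y_N-z|\le z/2)\ge\frac13$ for large $k$. Hence $\mathbb EY_N^2\ge z^2/12>\delta$, a contradiction. ∎

### B.6 Iterative Proportional Fitting

*Proof of Proposition 3.5.* Every iterate has density $\exp(\frac k2|\bar x|^2+\sum_if_i(x_i))$ with respect to $\mu^{\otimes k}$. As in Appendix A.2, $\operatorname{osc}f_i\le2R^2$.

Put $e_n=\mathrm{KL}(\Gamma^*\Vert\widetilde\Gamma_n)$, and let $\widetilde\mu_{n,i}$ be the $i$-th marginal of $\widetilde\Gamma_n$. Adding the reverse divergence gives
$$e_n\le\sum_i\int(f-f_i)\,d(\mu-\widetilde\mu_{n,i})\le4R^2\sum_i\mathrm{TV}(\mu,\widetilde\mu_{n,i}).$$
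In particular, $e_0\le4R^2k$.

Each single projection decreases $\mathrm{KL}(\Gamma^*\Vert\cdot)$ by the divergence of the new iterate from the old one. Each marginal is exact at some point during a sweep. Pinsker's inequality and Cauchy–Schwarz therefore give
$$\mathrm{TV}(\mu,\widetilde\mu_{n,i})\le\sqrt{k(e_{n-1}-e_n)/2}.$$
Hence $e_n^2\le8R^4k^3(e_{n-1}-e_n)$. Summing over $n\le N$ and using that $e_n$ is nonincreasing, we obtain $Ne_N^2\le32R^6k^4$. Undoing the normalisation replaces $R^2$ by $R^2/\tau$. ∎
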